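\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\ol}{\overline}

\begin{document}
\title{Exact Communication Thresholds for the Last Iterate of Distributed Momentum SGD on Random and Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The last iterate of distributed momentum stochastic gradient descent (mSGD) is known to become stationary on non-convex losses when a fixed symmetric matrix is applied at a fixed period. We allow random and directed mixing and increasingly rare communication, and determine exactly how rare it may be. Let $\tau_j$ be the step size accumulated between two communications. For regular schedules, almost sure convergence holds on every admissible problem if and only if $\sum_j\tau_j^q<\infty$, and $L_2$ convergence then holds too. The exponent depends only on the law of the mixing matrix. It is $2$ if mixing preserves the network average only in expectation. Otherwise it is $3$ if the mean matrix is not symmetric, $4$ if the matrix is random with symmetric mean, and $5$ if it is fixed and symmetric.
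\end{abstract}

\section{Introduction}
Stochastic gradient descent \cite{RM} and its momentum version \cite{Polyak} are standard tools for training large models. When the data are held by $m$ workers, the task is
\begin{equation}\label{problem}
\min_{x\in\R^N}\ g(x)=\frac1m\sum_{i=1}^m g_i(x).
\end{equation}
Each worker descends its own loss and from time to time mixes its model with those of the others. The mixing is organized in several ways:
\begin{itemize}
\item \textbf{Fixed symmetric averaging} is used by periodic simple-averaging SGD (PSASGD) \cite{McDonald}, elastic averaging SGD (EASGD) \cite{EASGD} and decentralized parallel SGD (D-PSGD) \cite{Lian}.
\item \textbf{Randomized gossip} \cite{Boyd} averages over randomly activated links.
\item \textbf{Directed averaging} \cite{Assran} uses one-way links.
\item \textbf{Broadcasting} \cite{Aysal} and \textbf{client sampling} \cite{McMahan} preserve the network average only in expectation.
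\end{itemize}

For non-convex losses, most guarantees concern time averages of the gradient norm. They cover local steps \cite{WJ}, momentum \cite{YJY} and random topologies \cite{Koloskova}. For local SGD with unequal rounds, the bound of Qin, Etesami and Uribe \cite{Qin} contains the sum of the cubed round lengths.

The last iterate is well understood for a single worker \cite{BT,LY}. For networks, Cheng, Jin, Qiao and Zhang \cite[Theorem II.1]{Cheng} obtain almost sure and mean-square convergence of mSGD when one symmetric matrix is applied every $k$ iterations. This takes $n/k$ communications in $n$ iterations. Bianchi, Fort and Hachem \cite{BFH} treat stochastic approximation with random matrices and without momentum, assuming compact level sets and a Sard-type condition. They let the probability of communicating tend to zero; with step size $1/n$, their condition requires more than $\sqrt n$ communications in expectation. Both results give only sufficient conditions. They leave open how much communication is needed, and which features of the network decide this.

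\textbf{Our Contributions.} We keep the assumptions of \cite{Cheng} on losses, noise, momentum and step sizes, and answer both questions.
\begin{itemize}
\item We assign to each law of the mixing matrix an exponent $q\in\{2,3,4,5\}$. We prove \textbf{almost sure} and \textbf{mean-square} convergence at every worker when the round durations are regular and $q$-summable. This contains the convergence theorem of \cite{Cheng}.
\item We prove that $q$-summability is \textbf{necessary} for almost sure convergence, for every such law, momentum coefficient, step-size sequence and regular schedule.
\item We deduce the \textbf{communication cost}. With step size $1/n$ it is $(\ln n)^{q/(q-1)}$, up to an arbitrarily small increase of the exponent.
\end{itemize}
We know of no earlier classification of networks of this kind. Sufficiency for $q\le3$ uses the usual estimate of the drift between workers. The other statements need finer arguments.

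Several ingredients are borrowed. Surrogate losses for local steps, and the fact that local steps can produce non-conservative fields, appear in \cite{CK,CR}. First-order expansions of the bias of local and decentralized SGD appear in \cite{Mangold,Versini}. Our Lyapunov function is a randomized variant of the Moreau envelope \cite{Moreau}, and we remove correlated errors by the Poisson equation method \cite{BMP}. One of our counterexamples is modeled on Brownian ratchets \cite{Reimann}.

\section{Main Results}
\subsection{Definitions of Convergence}
Worker $i$ holds the row vector $x_n^{(i)}\in\R^N$, and $\ol x_n=\frac1m\sum_ix_n^{(i)}$. We distinguish three properties.
\begin{itemize}
\item \textbf{Last-iterate almost-sure (LIAS) convergence:} $\|\nabla g(\ol x_n)\|\to0$ almost surely.
\item \textbf{Last-iterate mean-square (LIMS) convergence:} $\E\|\nabla g(\ol x_n)\|^2\to0$.
\item \textbf{Consensus:} $\max_i\|x_n^{(i)}-\ol x_n\|\to0$ almost surely.
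\end{itemize}

\subsection{General Momentum-Based Iteration}
Let $X_n\in\R^{m\times N}$ have rows $x_n^{(i)}$. Let $G(X)$ have rows $\nabla g_i(x^{(i)})$, and let $G(X,\xi_n)$ be its stochastic estimate. Starting from a deterministic $X_1$ and $v_0=0$, the iteration of \cite{Cheng} is
\begin{equation}\label{alg}
v_n=\alpha v_{n-1}+\epsilon_nG(X_n,\xi_n),\qquad X_{n+1}=W_n(X_n-v_n).
\end{equation}
EASGD is included by treating its anchor as a worker with zero loss.

\paragraph{Schedules} A schedule is a deterministic sequence $1=n_1<n_2<\cdots$. Round $j$ is $I_j=\{n_j,\dots,n_{j+1}-1\}$. At its last iteration $W_n=\W_j$, and at its other iterations $W_n=I$. Put
\[
\gamma_n=\frac{\epsilon_n}{1-\alpha},\qquad t_n=\sum_{k<n}\gamma_k,\qquad \tau_j=\sum_{n\in I_j}\gamma_n .
\]
We call $t_n$ the \emph{time} of iteration $n$ and $\tau_j$ the \emph{duration} of round $j$.

\paragraph{Regular schedules} A schedule is \emph{regular} if
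\[
\tau_j=h_j+O(\epsilon_{n_j})
\]
for a positive non-increasing sequence $h_j$ that is $O(j^{-a})$ for some $a>0$. The error term allows for rounding. Any such $h_j$ is realized by ending round $j$ as soon as its duration reaches $h_j$.

\subsection{Last-iterate Convergence}
\begin{assum}\label{A1}
The function $g$ is non-negative. Each $\nabla g_i$ is $L$-Lipschitz and bounded in norm by $M$. The $\xi_n$ are independent, $\E G(X,\xi_n)=G(X)$, and $\E\|G(X,\xi_n)-G(X)\|^2$ is bounded uniformly in $X$ and $n$.
\end{assum}
\begin{assum}\label{A2}
We have $\alpha\in[0,1)$. The step sizes are positive and non-increasing, with $\sum_n\epsilon_n=\infty$ and $\sum_n\epsilon_n^2<\infty$.
\end{assum}
These are the hypotheses of \cite{Cheng}, whose bound on heterogeneity follows from the bound on the gradients. We replace its hypothesis on the network by the following one, where $u=\one/m$ and $\Pi=I-\one u^\top$.
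\begin{assum}\label{A3}
The $\W_j$ are i.i.d.\ row-stochastic matrices, independent of the $\xi_n$. The mean $\ol W=\E\W_1$ is doubly stochastic, and $\E\|\Pi\W_j\cdots\W_1\|\to0$.
\end{assum}
The last condition says that mixing alone produces agreement. For a fixed symmetric matrix it is the spectral condition of \cite{Cheng}. The \emph{exponent} $q$ of the network is defined by the following table, whose cases are exclusive and exhaustive.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|l}
$q$&Law of $\W_1$&Examples\\\hline
$2$&not almost surely doubly stochastic&broadcasting, client sampling\\
$3$&doubly stochastic, $\ol W$ not symmetric&lazy directed ring, $m\ge3$\\
$4$&doubly stochastic, $\ol W$ symmetric, not deterministic&pairwise gossip, link failures\\
$5$&deterministic and symmetric&PSASGD, EASGD, D-PSGD
\end{tabular}
\end{center}

\begin{thm}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\sum_j\tau_j^q<\infty$. If $q\ge4$, assume also that the schedule is regular. Then \eqref{alg} reaches consensus and has LIAS and LIMS convergence. Moreover, $\nabla g(x_n^{(i)})\to0$ almost surely and in mean square for every worker $i$.
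\end{thm}
With a fixed period, $\tau_j$ is non-increasing and square-summable. The schedule is then regular and the condition holds for every $q$. Thus \cite[Theorem II.1]{Cheng} is a special case.

\subsection{Sharpness and Communication Cost}
\begin{thm}\label{T2}
Let $m\ge2$ and let Assumptions \ref{A2} and \ref{A3} hold. Suppose the schedule is regular and $\sum_j\tau_j^q=\infty$. Then there are losses in dimension $N\le4$ satisfying Assumption \ref{A1} such that, with exact gradients and $X_1=0$,
\[
\PP\Big(\limsup_{n\to\infty}\|\nabla g(\ol x_n)\|>0\Big)>0 .
\]
\end{thm}
Call a schedule \emph{reliable} if LIAS convergence holds for every problem satisfying Assumption \ref{A1} and every $X_1$. Let $R_n$ be the number of communications before iteration $n$.
\begin{cor}\label{C1}
Let $m\ge2$ and let Assumptions \ref{A2} and \ref{A3} hold. A regular schedule is reliable if and only if $\sum_j\tau_j^q<\infty$. Every reliable regular schedule has $R_n/t_n^{q/(q-1)}\to\infty$. For every $b>q/(q-1)$, some reliable regular schedule has $R_n=O(t_n^b)$.
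\end{cor}
For $\epsilon_n=1/n$, the four critical costs are $(\ln n)^2$, $(\ln n)^{3/2}$, $(\ln n)^{4/3}$ and $(\ln n)^{5/4}$. The exponent is discontinuous in the network. For example, if each synchronization of PSASGD is lost independently with an arbitrarily small fixed probability, $q$ drops from $5$ to $4$.

The proofs explain the four values. For $q=2$ and $q=4$, a round gives the average a random displacement of order $\tau_j$ and $\tau_j^2$, respectively. For $q=3$ and $q=5$, it exposes the average to a non-conservative force of order $\tau_j$ and $\tau_j^2$, respectively. In each case a suitable landscape turns this into an increase of the loss of order $\tau_j^q$.

\section{Conclusion}
On regular schedules, the communication needed for last-iterate convergence of distributed mSGD is decided by three properties of the mixing matrix: whether it preserves the average, whether its mean is symmetric, and whether it is random. The momentum coefficient and the size of the spectral gap do not affect the threshold. Our necessity result does not cover irregular schedules. For random matrices it concerns almost sure convergence, and the threshold for mean-square convergence alone is left open.

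\begin{thebibliography}{99}
\bibitem{RM} H. Robbins and S. Monro, ``A stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol. 22, 1951.
\bibitem{Polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 4, 1964.
\bibitem{McDonald} R. McDonald, K. Hall, and G. Mann, ``Distributed training strategies for the structured perceptron,'' \emph{NAACL}, 2010.
\bibitem{EASGD} S. Zhang, A. Choromanska, and Y. LeCun, ``Deep learning with elastic averaging SGD,'' \emph{NeurIPS}, 2015.
\bibitem{Lian} X. Lian \emph{et al.}, ``Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent,'' \emph{NeurIPS}, 2017.
\bibitem{Boyd} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
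\bibitem{Assran} M. Assran, N. Loizou, N. Ballas, and M. Rabbat, ``Stochastic gradient push for distributed deep learning,'' \emph{ICML}, 2019.
\bibitem{Aysal} T. C. Aysal, M. E. Yildiz, A. D. Sarwate, and A. Scaglione, ``Broadcast gossip algorithms for consensus,'' \emph{IEEE Trans. Signal Process.}, vol. 57, 2009.
\bibitem{McMahan} H. B. McMahan \emph{et al.}, ``Communication-efficient learning of deep networks from decentralized data,'' \emph{AISTATS}, 2017.
\bibitem{WJ} J. Wang and G. Joshi, ``Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{YJY} H. Yu, R. Jin, and S. Yang, ``On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization,'' \emph{ICML}, 2019.
\bibitem{Koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' \emph{ICML}, 2020.
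\bibitem{Qin} T. Qin, S. R. Etesami, and C. A. Uribe, ``The role of local steps in local SGD,'' arXiv:2203.06798.
\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol. 10, 2000.
\bibitem{LY} J. Liu and Y. Yuan, ``On almost sure convergence rates of stochastic gradient methods,'' \emph{COLT}, 2022.
\bibitem{Cheng} D. Cheng, R. Jin, H. Qiao, and B. Zhang, ``Convergence analysis of the last iterate in distributed stochastic gradient descent with momentum,'' arXiv:2505.10889.
\bibitem{BFH} P. Bianchi, G. Fort, and W. Hachem, ``Performance of a distributed stochastic approximation algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{CK} Z. Charles and J. Kone\v{c}n\'y, ``Convergence and accuracy trade-offs in federated learning and meta-learning,'' \emph{AISTATS}, 2021.
\bibitem{CR} Z. Charles and K. Rush, ``Iterated vector fields and conservatism, with applications to federated learning,'' arXiv:2109.03973.
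\bibitem{Mangold} P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, ``Refined analysis of federated averaging and federated Richardson--Romberg,'' arXiv:2412.01389.
\bibitem{Versini} L. Versini, P. Mangold, and A. Dieuleveut, ``Tight analysis of decentralized SGD: A Markov chain perspective,'' arXiv:2601.07021.
\bibitem{Moreau} J.-J. Moreau, ``Proximit\'e et dualit\'e dans un espace hilbertien,'' \emph{Bull. Soc. Math. France}, vol. 93, 1965.
\bibitem{BMP} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{Reimann} P. Reimann, ``Brownian motors: Noisy transport far from equilibrium,'' \emph{Phys. Rep.}, vol. 361, 2002.
\bibitem{Bill} P. Billingsley, \emph{Convergence of Probability Measures}. Wiley, 1968.
\end{thebibliography}

\appendix
\subsection{Useful lemmas}
For arrays with $m$ rows we use $\langle X,X'\rangle=\frac1m\sum_i\langle x^{(i)},x'^{(i)}\rangle$ and its norm. Matrices acting on the worker index carry the spectral norm, and $K+s$ means $K+sI$. Constants $C$ may change from line to line. For $n\in I_j$ put $s_n=t_n-t_{n_j}$.

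For a regular schedule we may add a multiple of $\epsilon_{n_j}$ to $h_j$. Since $\epsilon_{n_j}\le\tau_j$ and $\epsilon_{n_j}\le\epsilon_j=O(j^{-1/2})$, we can arrange that $a\le1/2$ and
\begin{equation}\label{h1}
\tau_j\le h_j\le\tau_j+C\epsilon_{n_j}\le C\tau_j .
\end{equation}
For $\rho\in(0,1)$ and $k\ge1$ we then have
\begin{equation}\label{h2}
\sum_jh_j\epsilon_{n_j}<\infty,\qquad \sum_j\sum_{l=1}^j\rho^{j-l}(h_l^k-h_j^k)<\infty .
\end{equation}
The first bound follows from $\tau_j\epsilon_{n_j}\le\sum_{n\in I_j}\gamma_n\epsilon_n+\tau_j(\epsilon_{n_j}-\epsilon_{n_{j+1}})$. In the second, the inner sum is at most $C\sum_{l<j}\rho^{j-l}(h_l^k-h_{l+1}^k)$.

Extend the i.i.d.\ sequence $\W_j$ to all $j\in\mathbb Z$. Put $B_j=\Pi\W_j$, $B_{j,l}=B_{j-1}\cdots B_l$ for $l<j$, and $B_{j,j}=\Pi$. With sums over $l\in\mathbb Z$, define
\[
K_j=\sum_{l<j}B_{j,l},\qquad \Lambda_j=1+\sum_{l\le j}(1+j-l)\|B_{j,l}\| .
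\]
\begin{lem}\label{Lprod}
There is $\rho_0\in(0,1)$ with $\E\|B_{j,l}\|^p\le C_p\rho_0^{j-l}$ for all $p\ge1$. The sequence $(K_j,\Lambda_j)$ is stationary and ergodic and has moments of all orders. The matrix $\ol B=\E B_1=\ol W-\one u^\top$ has spectral radius less than one, and
\[
K_{j+1}=B_j(K_j+I),\qquad \ol K:=\E K_j=(I-\ol B)^{-1}-I .
\]
In particular $\ol K\one=\ol K^\top\one=0$, and $\ol K$ is symmetric if and only if $\ol W$ is.
\end{lem}
\begin{proof}
Since $B_j\Pi=B_j$, we have $B_{j,l}=\Pi\W_{j-1}\cdots\W_l$, so $\|B_{j,l}\|\le\sqrt m$. By independence, $\E\|B_{j,0}\|$ is submultiplicative in $j$. It tends to zero, so it does so geometrically. The rest follows because $\E B_{j,l}=\ol B^{\,j-l}$ for $l<j$ and $(K_j,\Lambda_j)$ is a fixed function of the shifted i.i.d.\ sequence.
\end{proof}

The next lemma uses the usual change of variables for momentum, as in \cite{YJY}. It allows arbitrary \emph{forces} $F_n$ in place of $G(X_n,\xi_n)$ in \eqref{alg}.
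\begin{lem}\label{Lround}
Put $\varkappa=\alpha/(1-\alpha)$, $w_j=v_{n_j-1}$ and $A_j=\sum_{n\in I_j}\gamma_nF_n$. Write $X_{n_j}-\varkappa w_j=\one z_j+Y_j$ with $u^\top Y_j=0$. Then, for $n\in I_j$,
\begin{align}
X_n&=\one z_j+Y_j-\sum_{k=n_j}^{n-1}\gamma_kF_k+\varkappa v_{n-1},\label{X}\\
Y_{j+1}&=B_j(Y_j-A_j)+\varkappa(B_j-\Pi)w_{j+1},\label{Y}\\
z_{j+1}&=z_j-u^\top A_j+\nu_j,\qquad \nu_j=u^\top(\W_j-I)(Y_j-A_j+\varkappa w_{j+1}).\label{z}
\end{align}
If $q\ge3$, then $\nu_j=0$.
\end{lem}
\begin{proof}
Summing $v_k=\gamma_kF_k+\varkappa(v_{k-1}-v_k)$ gives \eqref{X}, and also $X_{n_{j+1}}=\W_j(\one z_j+Y_j-A_j+\varkappa w_{j+1})$. Subtract $\varkappa w_{j+1}$ and apply $\Pi$ and $u^\top$.
\end{proof}

\begin{lem}[cf.\ \cite{BT}]\label{Lseq}
Suppose $\sum_j\tau_j=\infty$ and $\sum_j\tau_j\|p_j\|^2<\infty$. Suppose also that $\|p_k-p_j\|\le C\sum_{l=j}^{k-1}\tau_l+o(1)$ as $j\to\infty$, uniformly in $k\ge j$. Then $p_j\to0$.
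\end{lem}
\begin{proof}
If $j$ is large and $\|p_j\|\ge3\delta$, then $\|p_k\|\ge\delta$ as long as $\sum_{l=j}^{k-1}\tau_l\le\delta/C$. Hence $\sum_{k\ge j}\tau_k\|p_k\|^2\ge\delta^3/C$, which is impossible for large $j$.
\end{proof}

\begin{lem}[modified loss]\label{Lmod}
Let $\ol W$ be symmetric and put
\[
\mathcal V(h,z,K)=\int_0^1u^\top G\big(\one z-h(K+s)G(\one z)\big)\,ds .
\]
For small $h\ge0$ there are functions $\Phi_h$ such that $\Phi_0=g$, $|\Phi_h-\Phi_{h'}|\le C|h-h'|$, the gradient $\nabla\Phi_h(z)$ is Lipschitz in $(h,z)$, and
\[
\|\nabla\Phi_h(z)-\E\mathcal V(h,z,K_1)\|\le Ch^2 .
\]
\end{lem}
\begin{proof}
Let $S=K_1+s$, where $s$ is uniform on $[0,1]$ and independent of $K_1$. The mean $\ol S=\ol K+\frac12$ is symmetric. Its eigenvalues are $\frac{1+\lambda}{2(1-\lambda)}>0$, where $\lambda$ ranges over the eigenvalues of $\ol B$. For small $|h|$, the map
\[
b\mapsto\ol S^{-1}\E\big[S^\top G(\one z-hSb)\big]
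\]
is a uniform contraction of $\R^{m\times N}$. Its fixed point $b(h,z)$ is bounded and Lipschitz in $(h,z)$. Symmetry of $\ol S$ gives $b(0,z)=G(\one z)$. Let $\mathsf g(X)=\frac1m\sum_ig_i(x^{(i)})$, whose gradient is $G$, and put
\[
\mathcal E(h,z,b)=\E\,\mathsf g(\one z-hSb)+\tfrac h2\langle b,\ol Sb\rangle,\qquad \Phi_h(z)=\mathcal E(h,z,b(h,z)).
\]
The function $\mathcal E$ is $C^1$. Again by symmetry, $\nabla_b\mathcal E$ vanishes at the fixed point. As $b(h,z)$ is Lipschitz, $\Phi$ is differentiable and has the same partial derivatives in $h$ and $z$ as $\mathcal E$. Thus $\partial_h\Phi_h$ is bounded and $\nabla\Phi_h(z)=\E\,u^\top G(\one z-hSb(h,z))$. Finally, use $b(h,z)=G(\one z)+O(h)$.
\end{proof}

\begin{lem}[{\cite[Theorem 23.1]{Bill}}]\label{Lclt}
Let $\mm_j$ be stationary ergodic real martingale differences with $\E\mm_1^2=\varsigma^2\in(0,\infty)$. As $h\to0$, the process $\sqrt h\sum_{1\le j\le t/h}\mm_j$ converges in law on compact intervals to $\varsigma$ times a standard Brownian motion.
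\end{lem}

\subsection{Proof of Theorem \ref{T1}}
In this proof $e_j$ denotes a deterministic square-summable sequence that may change from line to line. We write $U_j=O_2(b_j)$ if $\|U_j\|_{L^2}\le Cb_j+e_j$. For quantities indexed by $n\in I_j$, the maximum over $n$ is taken inside the norm. Let $\mathcal F_j$ be generated by the $\W_l$ with $l<j$ and the $\xi_n$ with $n<n_j$.

\emph{Step 1: consensus.} Put $\zeta_n=G(X_n,\xi_n)-G(X_n)$ and
\[
\mu_j=\max_{n\in I_j}\Big(\Big\|\sum_{k=n_j}^n\gamma_k\zeta_k\Big\|+\|v_{n-1}\|+\|v_n\|\Big).
\]
Conditionally on all the matrices, the $\zeta_n$ are martingale differences with bounded variance, and the second moment of $v_n$ is at most $C\sum_{k\le n}\alpha^{n-k}\epsilon_k^2$. By Doob's inequality,
\begin{equation}\label{mu}
\E\big[\mu_j^2\mid(\W_l)_{l\in\mathbb Z}\big]\le e_j^2 .
\end{equation}
Since $\|A_j\|\le M\tau_j+\mu_j$, equations \eqref{X} and \eqref{Y} bound both $\|Y_j\|$ and $\max_{n\in I_j}\|X_n-\one z_j\|$ by
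\[
C\Big(\tau_j+\sum_{l=1}^{j-1}\|B_{j,l+1}\|\tau_l\Big)+C\Big(\|B_{j,1}\|+\mu_j+\sum_{l=1}^{j-1}\|B_{j,l+1}\|\mu_l\Big).
\]
The first term has $L^q$ norm at most $C\hat\tau_j$, where $\hat\tau_j=\sum_{l=1}^j\rho_0^{(j-l)/q}\tau_l$ is $q$-summable. The second term is $O_2(0)$. Both therefore tend to zero almost surely. This proves consensus and shows that
\begin{equation}\label{crude}
Y_j=O_2(\hat\tau_j),\qquad X_n=\one z_j+O_2(\hat\tau_j).
\end{equation}

\emph{Step 2: the recursion for the average.} Let $\Psi_j=g$ if $q\le3$. If $q\ge4$, let $\Psi_j=\Phi_{h_j}$, which is defined for large $j$. Put $p_j=\nabla\Psi_j(z_j)$ and
\[
\Delta(h,z,K)=\mathcal V(h,z,K)-\E\mathcal V(h,z,K_1).
\]
Let $\Delta_j=\Delta(h_j,z_j,K_j)$ if $q=4$, and $\Delta_j=0$ otherwise. We claim that
\begin{equation}\label{rec}
z_{j+1}=z_j-\tau_j(p_j+\Delta_j+r_j)+\mm_j,\qquad \sum_j\big(\tau_j\E\|r_j\|^2+\E\|\mm_j\|^2\big)<\infty,
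\end{equation}
where $\mm_j=\nu_j-\sum_{n\in I_j}\gamma_nu^\top\zeta_n$. Note that $\E[\mm_j\mid\mathcal F_j]=0$, because $u^\top\ol W=u^\top$.

The bound on $\mm_j$ holds since $\nu_j=O_2(\hat\tau_j)$ for $q=2$ and $\nu_j=0$ otherwise. If $q\le3$, then \eqref{crude} gives $r_j=O_2(\hat\tau_j)$, and $\sum_j\tau_j\hat\tau_j^2<\infty$ proves the claim.

Let $q\ge4$ and $Q_j=G(\one z_j)$. By \eqref{h2}, $\hat\tau_j\le Ch_j+e_j$. Hence
\[
\sum_{k=n_j}^{n-1}\gamma_kF_k=s_nQ_j+O_2(h_j^2),\qquad A_j=h_jQ_j+O_2(h_j^2).
\]
By \eqref{Y} and Lemma \ref{Lprod}, the array $D_j=Y_j+h_jK_jQ_j$ satisfies
\[
D_{j+1}-B_jD_j=K_{j+1}(h_{j+1}Q_{j+1}-h_jQ_j)+O_2(h_j^2).
\]
The expression in parentheses has norm at most $C(h_j-h_{j+1}+h_j^2+\mu_j)$. By \eqref{mu}, the whole right side is $O_2(h_j^2)$. It is independent of the later matrices, so Lemma \ref{Lprod} and \eqref{h2} give $D_j=O_2(h_j^2)$. Therefore
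\[
X_n=\one z_j-(h_jK_j+s_n)Q_j+O_2(h_j^2).
\]
For $s\tau_j\in[s_n,s_n+\gamma_n]$ we have $|sh_j-s_n|\le C\epsilon_{n_j}$. It follows that
\[
\frac1{\tau_j}\sum_{n\in I_j}\gamma_nu^\top G(X_n)=\mathcal V(h_j,z_j,K_j)+O_2(h_j^2).
\]
When $q=5$, $K_j$ is deterministic. In both cases Lemma \ref{Lmod} gives $r_j=O_2(h_j^2)$, and $\sum_jh_j^5<\infty$ proves \eqref{rec}.

\emph{Step 3: descent.} For $q=4$ we have $\|\Delta_j\|\le Ch_j\Lambda_j$, so $\sum_j\tau_j^2\E\|\Delta_j\|^2<\infty$. The gradients $\nabla\Psi_j$ are uniformly Lipschitz, and $\sup_z|\Psi_{j+1}(z)-\Psi_j(z)|$ is summable. The quadratic upper bound for $\Psi_j$ and \eqref{rec} give, for large $j$,
\begin{equation}\label{desc}
\E\Psi_{j+1}(z_{j+1})\le\E\Psi_j(z_j)-\tfrac12\tau_j\E\|p_j\|^2-\tau_j\E\langle p_j,\Delta_j\rangle+b_j,\qquad \sum_jb_j<\infty .
\end{equation}

\emph{Step 4: the correlated term when $q=4$.} Define
\[
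\chi_j(h,z)=\sum_{l\ge j}\E[\Delta(h,z,K_l)\mid\mathcal F_j].
\]
We have $K_l=\sum_{j\le k<l}B_{l,k}+B_{l,j}K_j$, and $\mathcal V$ is $Ch$-Lipschitz in $K$. Comparing $K_j$ with an independent copy shows that the $l$th term has norm at most $Ch\Lambda_j\rho_0^{l-j}$. That term is also $C\Lambda_j$-Lipschitz in $(h,z)$. Bounding its increments by the geometric mean of these two estimates, we get, for $h'\le h$,
\begin{equation}\label{chi}
\|\chi_j(h,z)\|\le Ch\Lambda_j,\qquad \|\chi_j(h,z)-\chi_j(h',z')\|\le C\Lambda_j\sqrt{h\,(\|z-z'\|+h-h')} .
\end{equation}
Let $U_j=\E\langle p_j,\chi_j(h_j,z_j)\rangle$, so that $|U_j|\le Ch_j$. By the definition of $\chi_j$,
\[
\E\langle p_j,\Delta_j\rangle=U_j-\E\langle p_j,\chi_{j+1}(h_j,z_j)\rangle .
\]
Put $d_j=\|z_{j+1}-z_j\|+h_j-h_{j+1}$. Then $\|p_{j+1}-p_j\|\le Cd_j$, and \eqref{rec} gives $\|d_j\|_{L^2}\le h_j\|p_j\|_{L^2}+Ch_j^2+e_j$. By \eqref{chi},
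\begin{align*}
\big|\E\langle p_j,\Delta_j\rangle-(U_j-U_{j+1})\big|
&\le C\,\E\Big[\Lambda_{j+1}\Big(h_jd_j+\|p_j\|\sqrt{h_jd_j}\Big)\Big]\\
&\le\tfrac18\E\|p_j\|^2+Ch_j\|d_j\|_{L^2}\le\tfrac14\E\|p_j\|^2+Ch_j^3+h_je_j .
\end{align*}
The series $\sum_j\tau_j(h_j^3+h_je_j)$ converges because $\sum_jh_j^4<\infty$. The partial sums of $\sum_j\tau_j(U_j-U_{j+1})$ are bounded: replace $\tau_j$ by $h_j$ using \eqref{h1} and \eqref{h2}, then sum by parts.

\emph{Step 5: conclusion.} The $\Psi_j$ are uniformly bounded below. Summing \eqref{desc} therefore gives $\sum_j\tau_j\E\|p_j\|^2<\infty$ in all four cases. The series $\sum_j\mm_j$ converges almost surely, so \eqref{z} gives $\|z_k-z_j\|\le M\sum_{l=j}^{k-1}\tau_l+o(1)$. By Lemma \ref{Lseq}, $p_j\to0$ almost surely, and hence $\nabla g(z_j)\to0$. Step 1 transfers this to $\ol x_n$ and to each $x_n^{(i)}$. Mean-square convergence follows because $\nabla g$ is bounded.\qed

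\subsection{Proof of Theorem \ref{T2}: preparation}
Multiplying all losses by a positive constant has the same effect as multiplying all step sizes by it. We may therefore assume $h_j\le\eta j^{-a}$, with $\eta>0$ as small as we wish. Constants do not depend on $\eta$ unless we say so.

Let $\beta=a/100$ and $p=2/\beta$, and choose $\rho<1$ with $\rho^p>\rho_0$. By Lemma \ref{Lprod}, the sum $\sum_{j\ge1}\sum_{l\le j}(\|B_{j,l}\|j^{-\beta}\rho^{l-j})^p$ has finite mean. So the event
\[
\Omega_0=\big\{\|B_{j,l}\|\le\Xi j^\beta\rho^{j-l}\text{ for all }j\ge1,\ l\le j\big\}
\]
has probability as close to one as we wish when the constant $\Xi$ is large. We always fix $\Xi$ before $\eta$. All pathwise estimates below are made on $\Omega_0$.

\begin{lem}\label{Lmove}
Fix $A_0>0$ and let $\eta$ be small. Consider one scalar coordinate of the iteration, started at zero. Suppose $|F_l^{(i)}|\le\psi_l$ for all $i$ and $l<n$, where $e^{A_0t_l}\psi_l$ is non-decreasing for $l\le n$. Then, for $k\le n$ and all workers $i,i'$,
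\[
-\sum_{l=k}^{n-1}\gamma_l\max F_l-C\eta(\psi_k+\psi_n)\le x_n^{(i)}-x_k^{(i')}\le-\sum_{l=k}^{n-1}\gamma_l\min F_l+C\eta(\psi_k+\psi_n),
\]
where the maxima and minima are over workers.
\end{lem}
\begin{proof}
Going back one iteration, or back through one round, increases $\psi$ by a factor of at most $e^{A_0\eta}$. Take $\eta$ so small that $e^{A_0\eta}\max(\alpha,\rho)$ stays bounded away from one. We use $\max(1,j-k)^{-a}\le(1+k)j^{-a}$. The geometric sum defining $v_l$ gives $\|v_l\|\le C\eta j^{-a}\psi_l$ for $l\in I_j$, $l<n$. Equations \eqref{X} and \eqref{Y} then give $\|\Pi X_l\|\le C\eta j^{\beta-a}\psi_l\le C\eta\psi_l$ for $l\le n$.

Since $W_l$ is row-stochastic, $\min X_{l+1}\ge\min X_l-\hat v_l$, where $\hat v_0=0$ and $\hat v_l=\alpha\hat v_{l-1}+\epsilon_l\max F_l$. Moreover,
\[
\sum_{l=k}^{n-1}\hat v_l=\sum_{l=k}^{n-1}\gamma_l\max F_l+\varkappa(\hat v_{k-1}-\hat v_{n-1}),\qquad|\hat v_{l-1}|\le C\eta\psi_l .
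\]
This proves the lower bound. The upper bound follows by changing signs.
\end{proof}

\subsection{Proof of Theorem \ref{T2} for $q=3$ and $q=5$}
The losses have a screw symmetry, which turns the loops described by the workers into a drift along the axis.

\emph{Step 1: the losses.} Write points as $(\theta,y)\in\R\times\R^2$. Let $\mathsf R_\theta$ be the rotation by the angle $\theta$, and put $H=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and $H_\theta=\mathsf R_\theta H\mathsf R_{-\theta}$. Take $c_1,\dots,c_m\in\R^2$ with sum zero. Let $\varphi\ge0$ be smooth, radial, compactly supported and equal to one near the unit disc. Define
\[
g_i(\theta,y)=f(\theta)+\varphi(y)\big(\langle\mathsf R_\theta c_i,y\rangle+\tfrac12\langle y,H_\theta y\rangle\big).
\]
Here $f$ is \emph{admissible}: $f\ge0$, $|f'|\le\delta$, and $f'$ is $1$-Lipschitz. We fix a small $\delta$ first and then $\eta\le\delta$. Assumption \ref{A1} holds, and the constants $C$ below depend on neither $f$ nor $\delta$. With $y\times b=y_1b_2-y_2b_1$, we have on the unit disc
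\[
\nabla_yg_i=\mathsf R_\theta c_i+H_\theta y,\qquad \partial_\theta g_i=f'(\theta)-y\times\nabla_yg_i .
\]
Write $z_j=(\hat\theta_j,\hat y_j)$ and $\mathsf R_j=\mathsf R_{\hat\theta_j}$. Let $y_n$ and $b_n$ be the arrays of the workers' $y$-coordinates and $y$-gradients. Planar matrices act on each worker's entry of an array, and a bar denotes the average over workers.

By Lemma \ref{Lmove}, $\omega_j:=\max_{n\in I_j}\|X_n-\one z_j\|\le C\eta$. The eigenvalues of $H$ are $1$ and $3$, so \eqref{z} gives
\begin{equation}\label{yhat}
\|\hat y_{j+1}\|\le(1-\tau_j)\|\hat y_j\|+C\tau_j\omega_j
\end{equation}
as long as $\|\hat y_j\|\le1$. By induction $\|\hat y_j\|\le C\eta$. Hence every worker has $\|y\|\le C\eta\le1$ and $|\partial_\theta g_i|\le C\delta$ at all times. With $[U,V]=\frac1m\sum_iU_i\times V_i$, we obtain
\begin{equation}\label{theta}
\hat\theta_{j+1}=\hat\theta_j+\Gamma_j-\sum_{n\in I_j}\frac{\gamma_n}m\sum_if'(\theta_n^{(i)}),\qquad
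\Gamma_j=\sum_{n\in I_j}\gamma_n\big([\Pi y_n,\Pi b_n]+\ol y_n\times\ol b_n\big).
\end{equation}
Put $k=(q-1)/2$. We will show that, for suitable $c$ and $\delta$, there is an almost surely finite $E_0\ge0$, not depending on $f$, such that on $\Omega_0$
\begin{equation}\label{drift}
\sum_{l=1}^{j}\Gamma_l\ge\frac18\sum_{l=1}^{j}h_l^{k+1}-E_0\qquad\text{for all }j .
\end{equation}

Call a sequence $e_j\ge0$ \emph{negligible} if it does not depend on $f$ and $\sum_jh_j\E e_j<\infty$. Write $U_j=O^*(d_j)$ if $\|U_j\|\le Cd_j+e_j$ for a negligible $e_j$. As $h_j$ is non-increasing, geometric averages of past terms of a negligible sequence are negligible. By \eqref{h2}, the quantities $\epsilon_{n_j}$, $h_j-\tau_j$ and $h_j-h_{j+1}$ are $O^*(0)$, and so are $v_{n-1}$ and $v_n$ for $n\in I_j$. Lemma \ref{Lprod} and \eqref{h2} also show that
\[
\sum_{l=1}^{j-1}(1+j-l)\|B_{j,l}\|\,|\tau_l-h_j|+h_j\sum_{l\le0}\|B_{j,l}\|
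\]
is negligible. Therefore \eqref{X} and \eqref{Y} give
\begin{equation}\label{unroll}
Y_j=-\sum_{l=1}^{j-1}B_{j,l}A_l+O^*(0),\qquad\omega_j=O^*(h_j\Lambda_j).
\end{equation}

\emph{Step 2: the drift for $q=3$.} If $c$ has columns $c',c''$, then $[\ol Kc,c]=\frac1mc''^\top(\ol K-\ol K^\top)c'$. By Lemma \ref{Lprod} we can choose $c',c''\perp\one$ so that this equals $-1$.

For $l\le j$, the $y$-part of $A_l$ is $\tau_l(\mathsf R_jc+O(\delta(1+j-l)))$. Thus \eqref{X} and \eqref{unroll} give
\[
\Pi y_n=-(h_jK_j+s_n)\mathsf R_jc+O^*(\delta h_j\Lambda_j),\qquad \Pi b_n=\mathsf R_jc+O(\delta).
\]
Also $|\ol y_n\times\ol b_n|\le C\delta(\|\hat y_j\|+\omega_j)$, and summing \eqref{yhat} gives $\sum_{l\le j}\tau_l\|\hat y_l\|\le C\sum_{l\le j}\tau_l\omega_l$. The form $[\cdot,\cdot]$ is rotation invariant and $[c,c]=0$. Hence
\[
\sum_{l=1}^j\Gamma_l\ge\sum_{l=1}^jh_l^2\big(-[K_lc,c]-C\delta\Lambda_l\big)-\sum_{l=1}^\infty h_le_l
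\]
with $e_l$ negligible. For small $\delta$, the stationary ergodic sequence in parentheses has mean at least $1/2$. The weights $h_l^2$ are non-increasing with infinite sum. By the ergodic theorem and summation by parts, the weighted averages converge to that mean. This proves \eqref{drift}.

\emph{Step 3: the drift for $q=5$.} Now $K_j=K$ is symmetric, $\Lambda_j$ is constant, and nothing is random. Take $c_i=(c_i',0)$ with $\frac1m\sum_ic_i'^2=1$, so that $[c,Hc]=1$. We use two facts.

(i) If $p\ge1$ and $\|\hat y_{j+1}\|\le(1-\tau_j)\|\hat y_j\|+\tau_j(Ch_j^p+e_j)$ with $e_j$ negligible, then $\hat y_j=O^*(h_j^p)$. Indeed, $\|\hat y_j\|\le Ch_j^p+e_j'$, where $e_1'=0$ and
\[
e'_{j+1}=(1-\tau_j)e'_j+\tau_je_j+C(h_j^p-h_{j+1}^p).
\]
Summing this recursion gives $\sum_j\tau_je_j'<\infty$.

(ii) Suppose that, in some block of coordinates, $\Pi A_j-\mathsf a_j$ and $\mathsf a_{j+1}-\mathsf a_j$ are $O^*(\lambda h_j^2)$, with $\|\mathsf a_1\|\le C$. Then $Y_j=-K\mathsf a_j+O^*(\lambda h_j^2)$ in that block. Indeed, $D_j=Y_j+K\mathsf a_j$ satisfies $D_{j+1}=\ol BD_j+O^*(\lambda h_j^2)$, and \eqref{h2} applies.

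By \eqref{yhat}, \eqref{unroll} and (i), $y_n=O^*(h_j)$. Hence $b_n=\mathsf R_jc+O^*(h_j)$, and $\partial_\theta g_i=f'(\hat\theta_j)+O^*(h_j)$ along round $j$. Apply (ii) with $\mathsf a_j=0$ for $\theta$ and $\mathsf a_j=h_j\mathsf R_jc$ for $y$. Together with \eqref{X}, this gives
\[
\theta_n^{(i)}=\ol\theta_n+O^*(h_j^2),\qquad\Pi y_n=-P_n\mathsf R_jc+O^*(h_j^2),\qquad P_n=h_jK+s_n .
\]
Since $\ol b_n=O^*(h_j)$, we have $\ol y_n=\hat y_j+O^*(h_j^2)$. Consequently
\[
\ol b_n=H_{\ol\theta_n}\ol y_n+O^*(h_j^2)=H_{\hat\theta_j}\hat y_j+O^*(h_j^2).
\]
By \eqref{z} and (i), $\hat y_j$, $\ol y_n$ and $\ol b_n$ are all $O^*(h_j^2)$. As $\theta_n^{(i)}=\hat\theta_j+O^*(\delta h_j)$, it follows that
\[
b_n=\mathsf R_j(c-P_nHc)+O^*(\delta h_j).
\]
Apply (ii) again, with $\lambda=\delta$ and $\mathsf a_j=\mathsf R_j(h_jc-h_j^2(K+\frac12)Hc)$. We get
\[
\Pi y_n=\mathsf R_j(-P_nc+P_n'Hc)+O^*(\delta h_j^2),\qquad P_n'=h_j^2K^2+\tfrac12h_j^2K+h_js_nK+\tfrac12s_n^2 .
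\]
The form $[\cdot,\cdot]$ is antisymmetric, and $[SU,V]=[U,SV]$ for symmetric $m\times m$ matrices $S$. Therefore
\[
[\Pi y_n,\Pi b_n]=[c,(P_n^2-P_n')Hc]+O^*(\delta h_j^2),\qquad P_n^2-P_n'=h_j\big(s_n-\tfrac12h_j\big)K+\tfrac12s_n^2 .
\]
As a function of $s_n$, the last matrix has integral $\frac16h_j^3I$ over $[0,h_j]$. Its sum with weights $\gamma_n$ differs from this by $O(h_j^2\epsilon_{n_j})$. Thus $\Gamma_j=\frac16h_j^3+h_jO^*(\delta h_j^2)$, which gives \eqref{drift} for small $\delta$.

\emph{Step 4: climbing and falling.} On a subset of $\Omega_0$ of positive probability, \eqref{drift} holds with a constant $E_0$ for all admissible $f$. Put
\[
\pi_j=\frac1{16}\sum_{l=1}^{j-1}h_l^{k+1}-E_0-1,
\]
which tends to infinity. Let $\phi$ be the non-increasing function equal to $h_j^k/16$ on $[\pi_j,\pi_{j+1})$ and to $h_1^k/16$ left of $\pi_1$. Since $2k+1=q$, we have $\int_0^\infty\phi=\infty$. Define $f(0)=0$ and
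\[
f'(\theta)=\min(1,\theta^+)\int_\theta^{\theta+1}\phi-\delta\sum_{d\ge1}\big(1-|\theta-\theta_d^*|\big)^+ .
\]
If the points $\theta_d^*>0$ are large enough and far enough apart, $f$ is admissible. Also $f'\le\phi$.

We claim that $\hat\theta_j\ge\pi_j+1$ for all $j$. This holds for $j=1$. If it holds for all $l\le j$, then during round $l$ every worker has $\theta\ge\pi_l$, and so $f'(\theta)\le h_l^k/16$. Equations \eqref{theta} and \eqref{drift} then give the claim for $j+1$.

Thus $\ol\theta_n\to\infty$ in steps of size $O(\eta)$, and it passes within $1/4$ of every $\theta_d^*$. At those iterations $\partial_\theta g(\ol x_n)=f'(\ol\theta_n)+O(\eta^2)\le-\delta/2$.\qed

\subsection{Proof of Theorem \ref{T2} for $q=2$ and $q=4$}
Three coordinates form a sensor that turns the randomness of the network into an oscillating signal. The signal opens two kinds of gates in turn, and so lifts a fourth coordinate as a canal lock lifts a boat.

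\emph{Step 1: the sensor.} For $c,c'\in\R^m$ orthogonal to $\one$, put
\[
\mm_j=\begin{cases}-u^\top(\W_j-I)(K_j+I)c,&q=2,\\
\big\langle c',(I-\ol B)^{-1}(B_j-\ol B)(K_j+I)c\big\rangle,&q=4.\end{cases}
\]
These are stationary ergodic martingale differences. Conditioning on $\W_j$ replaces $K_j+I$ by $(I-\ol B)^{-1}$. This matrix and its transpose map $\one^\perp$ onto itself. For $q=2$, the row $u^\top(\W_j-I)$ has sum zero and is nonzero with positive probability. For $q=4$, the matrix $B_j-\ol B=\W_j-\ol W$ has zero row and column sums and is nonzero with positive probability. We can therefore choose $c,c'$ with $\varsigma^2=\E\mm_1^2>0$, $|c_i|\le1$ and $|c_i'|\le1/30$.

For $y=(y_0,y_1,y_2)\in\R^3$ define the \emph{signal} $\mathsf s(y)=y_2-y_1$ and
\[
S_i(y)=\tfrac12(y_0^2+y_1^2+2y_2^2)+\begin{cases}c_i(y_1+2y_2),&q=2,\\ c_iy_0+c_i'y_0(y_1+2y_2),&q=4.\end{cases}
\]
\begin{lem}\label{Lstab}
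Run the iteration in $\R^3$ from zero with forces $y_n^{(i)}\nabla^2S_i+\phi_n^{(i)}$. Suppose $\|\phi_n^{(i)}\|_\infty\le\psi_n$, where $e^{t_n/10}\psi_n$ is positive and non-decreasing. If $\eta$ is small, then $\|y_n^{(i)}\|_\infty\le10\psi_n$ for all $n$ and $i$.
\end{lem}
\begin{proof}
The Hessian has diagonal $(1,1,2)$, and its off-diagonal absolute row sums are at most $1/10$. Let $n$ be the first violation, say $x_n>10\psi_n$ for some coordinate $x$ of some worker. Earlier forces are bounded by $22\psi_l$, so Lemma \ref{Lmove} applies. Let $k<n$ be the last index with $x_k\le5\psi_n$ or $t_n-t_k\ge1$. Then $\psi_l\le1.12\psi_n$ for $k\le l\le n$. For $k<l<n$, this coordinate is at least $4.9\psi_n$ at every worker, so its force is at least $2\psi_n$. Hence
\[
x_n\le x_k-2\psi_n(t_n-t_k)+C\eta\psi_n .
\]
Since $x_k\le11.2\psi_n$, either alternative for $k$ gives $x_n<10\psi_n$, a contradiction.
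\end{proof}

\emph{Step 2: the signal oscillates often.} For $t\in[t_{n_j},t_{n_{j+1}})$ put $h(t)=h_j$ and $\epsilon(t)=\epsilon_{n_j}$. Both functions are non-increasing. We have $\int h^{q-1}=\infty$ by hypothesis and $\int\epsilon<\infty$ by \eqref{h2}. With $\sigma_d=h(2^{d+1})^{(q-1)/2}$, this gives
\[
\sum_d2^d\sigma_d^2=\infty,\qquad\sum_d2^d\epsilon(2^d)<\infty .
\]
Choose $\delta_d\downarrow0$ with $\sum_d2^d\epsilon(2^d)/\delta_d<\infty$. Call $d$ \emph{useful} if $\sigma_d\ge2^{-d}$ and $\epsilon(2^d)\le\delta_d\sigma_d^2$. The other indices contribute a finite amount to the first series, so
\begin{equation}\label{useful}
\sum_{d\text{ useful}}2^d\sigma_d^2=\infty .
\end{equation}
For useful $d$, a \emph{window} is an interval $[t^*,t^*+8]$ with $t^*\in8\mathbb Z$ whose extension $[t^*-d^2,t^*+8]$ lies in $[2^d,2^{d+1}]$. It is \emph{calm} if $\ln h$ decreases by at most $d^42^{-d}$ over the extension. The total decrease over $[2^d,2^{d+1}]$ is at most $2d$, and each point lies in $O(d^2)$ extensions. So only $O(2^d/d)$ windows are not calm, and for large $d$ at least $2^d/10$ are calm.

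The \emph{test run} of a window is iteration \eqref{alg} for the losses $S_i$, started with zero position and momentum in the first round that begins in the extension. Equivalently, the linear terms of the $S_i$ are switched off before that round. The window is \emph{good} if, in its test run, every worker has signal at most $-2\sigma_d$ at times in $t^*+[1,4]$, and at least $2\sigma_d$ at times in $t^*+[5,8]$.

For a two-sided Brownian motion $\mathcal B$, define
\[
\mathcal O(t)=\varsigma\int_{-\infty}^t\big(2e^{-2(t-s)}-e^{-(t-s)}\big)\,d\mathcal B_s,\qquad
p_0=\PP\big(\mathcal O<-3\text{ on }[1,4],\ \mathcal O>3\text{ on }[5,8]\big).
\]
The kernel equals one at $s=t$. So the integral over $[0,t]$ is the image of $\mathcal B$ under a Volterra operator of the second kind, which is an isomorphism of the continuous functions on $[0,8]$ vanishing at zero. This part has full support in that space and is independent of the rest. Hence $p_0>0$. Fix $\Xi$ so that $\PP(\Omega_0)\ge1-p_0/4$.

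\begin{lem}\label{Lgood}
For large useful $d$, each calm window is good with probability at least $p_0/2$.
\end{lem}
\begin{proof}
Take any sequence of calm windows with $d\to\infty$, and put $h=h(t^*)\to0$. Constants may now depend on $\eta$, and Lemma \ref{Lround} is applied to the test run. By Lemma \ref{Lstab} its forces are bounded, so $v_n=o(h^{q-1})$. Calmness and usefulness give $\tau_j=h+o(h)$ if $q=2$, and $\tau_j=h+O(h^2)$ if $q=4$. On $\Omega_0$ we have $\Lambda_j=O(j^\beta)=O(h^{-0.01})$. Hence $X_n=\one z_j+O(h^{0.99})$.

From time $t^*-d^2/2$ on, the terms of $K_j$ that precede the test run have a sum smaller than any power of $h$. We claim that, from then on, the coordinate $y_\lambda$ ($\lambda=1,2$) of every worker in round $j$ equals $z^\circ+h^{(q-1)/2}(Z_j^\lambda+o(1))$, where
\begin{equation}\label{OU}
Z_{j+1}^\lambda=(1-\lambda\tau_j)Z_j^\lambda+\lambda\sqrt h\,(\mm_j+\mm_{j,\lambda}')+o(h).
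\end{equation}
Here $z^\circ$ depends on neither $j$ nor $\lambda$, the $\mm'_{j,\lambda}$ are martingale differences with variance $o(1)$, and all estimates are uniform in $j$. Write $z_j^\lambda$ for coordinate $\lambda$ of $z_j$.

Let $q=2$. The force in this coordinate is $\lambda(y_\lambda+c_i)$. So $u^\top A_j=\lambda\tau_jz_j^\lambda+O(h^{1.99})$ and $\Pi A_j=\lambda hc+o(h)$. By \eqref{Y} and \eqref{z},
\[
\nu_j=\lambda h\mm_j+u^\top(\W_j-I)E_j,
\]
where $E_j$ depends only on the matrices before $\W_j$. On $\Omega_0$ we have $\|E_j\|\le o(h)\Lambda_j$ with a deterministic $o(h)$. Set $E_j=0$ whenever this inequality fails. This changes nothing on $\Omega_0$ and keeps the martingale property. The claim follows with $z^\circ=0$ and $Z_j^\lambda=z_j^\lambda/\sqrt h$.

Let $q=4$. The average of the $S_i$ is $\frac12(y_0^2+y_1^2+2y_2^2)$ and $\nu_j=0$. So \eqref{z} gives $z_j=O(h^{0.99})$ throughout the test run. The forces are then $c+O(h^{0.99})$ in coordinate $0$ and $O(h^{0.99})$ in the others. By \eqref{X} and \eqref{Y}, coordinate $0$ of $\Pi X_n$ is $-(hK_j+s_n)c+O(h^{1.98})$, and coordinate $\lambda$ of each worker is $z_j^\lambda+O(h^{1.98})$. The force in coordinate $\lambda$ is $\lambda(y_\lambda+c_i'y_0)$, so
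\[
z_{j+1}^\lambda=(1-\lambda\tau_j)z_j^\lambda+\lambda h^2\big\langle c',(K_j+\tfrac12)c\big\rangle+O(h^{2.98}).
\]
Put $\kappa_j=\langle c',(I-\ol B)^{-1}K_jc\rangle$. The recursion for $K_j$ gives $\langle c',(K_j-\ol K)c\rangle=\mm_j+\kappa_j-\kappa_{j+1}$. The claim follows with $\mm'_{j,\lambda}=0$ and
\[
z^\circ=h\big\langle c',(\ol K+\tfrac12)c\big\rangle,\qquad Z_j^\lambda=h^{-3/2}\big(z_j^\lambda-z^\circ+\lambda h^2\kappa_j\big).
\]

Now solve the linear recursion \eqref{OU} and evaluate it on the window. The initial value contributes $O(2^de^{-d^2/2})$, and the $o(h)$ terms contribute $o(1)$. By Doob's inequality, the maximal contribution of the $\mm'_{j,\lambda}$ tends to zero in $L^2$. For fixed $T$, the $\mm_j$ before time $t^*-T$ contribute $O(e^{-T})$ in $L^2$. To the remaining $\mm_j$ apply summation by parts and Lemma \ref{Lclt}. Their contribution converges in law, jointly for $\lambda=1,2$, to $\lambda\varsigma\int_{-T}^te^{-\lambda(t-s)}d\mathcal B_s$.

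Let $T\to\infty$, and note that $z^\circ$ cancels in the signal. On $\Omega_0$, the signals divided by $h^{(q-1)/2}$ are thus uniformly within $o(1)$ of a process that converges in law to $\mathcal O$ on $[0,8]$. Since $h^{(q-1)/2}\ge\sigma_d$, we get $\liminf\PP(\text{good})\ge p_0-\PP(\Omega_0^c)\ge3p_0/4$.
\end{proof}

Windows with disjoint extensions are good independently. So the number of good calm windows in $[2^d,2^{d+1}]$ has mean at least $p_02^d/20$ and variance $O(d^22^d)$. By Chebyshev's inequality it is less than $p_02^d/40$ with probability $O(d^22^{-d})$. For large $d_0$, the event
\[
\Omega_1=\Omega_0\cap\big\{\text{every useful }d\ge d_0\text{ has at least }p_02^d/40\text{ good windows}\big\}
\]
therefore has positive probability.

\emph{Step 3: the lock.} Put $r_d=\delta\sigma_d$, with a small absolute constant $\delta$ fixed in Step 5. We define a function $r(\vartheta)\in(0,1]$ for which $\ln r$ is $1$-Lipschitz. Let $r=1$ for $\vartheta\le0$. Divide the positive half-line into consecutive \emph{sections}, one for each useful $d\ge d_0$. Section $d$ has two parts.
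\begin{itemize}
\item On a \emph{ramp}, $\ln r$ moves with slope $\pm1$ from its previous value to $\ln r_d$, and then stays constant until the next integer. It either descends directly, or first rises to $r=1$. In the second case we call the ramp a \emph{cliff}. Its length is $O(d)$ in both cases.
\item The ramp is followed by $\lfloor p_02^d/100\rfloor$ unit intervals $[k,k+1]$, called \emph{chambers}, on which $r=r_d$.
\end{itemize}
There will be infinitely many cliffs. Hence $\theta=\int_0^\vartheta r$ defines a bijection of $\R$, and $r$ is $1$-Lipschitz as a function of $\theta$.

Take smooth non-decreasing functions $\Sigma,\Upsilon:\R\to[0,1]$, where $\Sigma$ rises from $0$ to $1$ on $[-1,1]$ and $\Upsilon$ does so on $[0.2,0.3]$. Summing over the chambers $[k,k+1]$, define
\[
V(\theta,\mathsf s)=V_0-\int_0^\vartheta r^2+2\sum_kr(k)^2\Big[\Sigma\Big(\frac{\mathsf s}{r(k)}\Big)\Upsilon(\vartheta-k)+\Big(1-\Sigma\Big(\frac{\mathsf s}{r(k)}\Big)\Big)\Upsilon\big(\vartheta-k-\tfrac12\big)\Big].
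\]
Each chamber has two \emph{gates}. The gate $k+[0.2,0.3]$ is \emph{open} if $\mathsf s\le-r(k)$, and the gate $k+[0.7,0.8]$ is open if $\mathsf s\ge r(k)$. Direct differentiation shows the following, with an absolute constant $C_0\ge1$.
\begin{itemize}
\item Outside the gates, and in an open gate, $\partial_\theta V=-r$. Everywhere, $|\partial_\theta V|\le C_0r$.
\item On $k+[0.2,0.8]$ we have $|\partial_{\mathsf s}V|\le C_0r(k)$. Outside these intervals, $\partial_{\mathsf s}V=0$.
\item $\nabla V$ is Lipschitz, because in a chamber the factor $r(k)^2$ cancels the two factors $1/r(k)$ arising in each second derivative.
\end{itemize}
Across a chamber, $V$ increases by $r(k)^2$. By \eqref{useful}, these gains have infinite sum. A direct ramp after section $d$ loses at most $2r_d^2$, which is summable because $h(t)=O(t^{-a})$. A cliff loses at most $2$. We can therefore place infinitely many cliffs so sparsely that $V\ge0$ for a suitable $V_0$.

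Consider the losses $V(\theta,\mathsf s(y))+S_i(y)$ on $\R^4$. By Lemma \ref{Lstab}, on $\Omega_0$ the $y$-coordinates stay in a fixed ball. Take a smooth compactly supported $\varphi\ge0$ equal to one near that ball, and set
\[
g_i(\theta,y)=V(\theta,\mathsf s(y))+\varphi(y)S_i(y).
\]
The trajectories on $\Omega_0$ are unchanged, and Assumption \ref{A1} holds.

\emph{Step 4: motion through the lock.} Let $A_0=8C_0$ and
\[
\psi_n=C_0\max_{k\le n}\max_i\,e^{-A_0(t_n-t_k)}\,r(\theta_k^{(i)}),
\]
where $r$ is read as a function of $\theta$. Lemma \ref{Lmove} applies to the coordinate $\theta$ with this $\psi$. Let the maximum be attained at $(k,i')$, and put $r^*=r(\theta_k^{(i')})$. Then $\psi_l=C_0e^{-A_0(t_l-t_k)}r^*$ for $k\le l\le n$, so
\[
|\theta_n^{(i)}-\theta_k^{(i')}|\le C_0r^*(2/A_0+C\eta)\le r^*/2 .
\]
Thus $r(\theta_n^{(i)})\ge r^*/2$, and $\psi_n\le2C_0r(\theta_n^{(i)})$ for all $n$ and $i$. By Lemma \ref{Lmove} again, in the variable $\vartheta$ the workers are within $O(\eta)$ of each other and move by $O(\eta)$ per iteration.

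Let $\vartheta_n$ be the position of worker $1$. Suppose that from iteration $k$ to iteration $n$ it stays in an interval of length one, and every worker is outside the gates or in an open gate. Then $r$ varies by a factor of at most $3$, and Lemma \ref{Lmove} gives
\begin{equation}\label{free}
\vartheta_n-\vartheta_k\ge\tfrac13(t_n-t_k)-C\eta .
\end{equation}
Define the \emph{level} as the largest $\ell\in\frac12\mathbb Z$ that $\vartheta_n$ has reached or passed so far. The interval $[\ell-0.1,\ell]$ is at distance at least $0.1$ from all gates. By \eqref{free} it cannot be crossed backwards, so $\vartheta_n>\ell-0.1$ from then on. If the gate in $(\ell,\ell+\frac12)$ is absent, or is open for all workers during three units of time, then \eqref{free} forces the level to rise within those three units.

\emph{Step 5: every section is crossed.} We show by induction that, on $\Omega_1$, the level reaches the end of section $d$ by time $2^{d+1}$. By the previous case, or trivially for the first section, it has reached the start of section $d$ by time $2^d$. The $r_d$ are non-increasing, so from then on $|\partial_{\mathsf s}V|\le C_0r_d$ at every worker.

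Take a good window. The difference between the true $y$-coordinates and the test run obeys the iteration of Lemma \ref{Lstab}. Its input is at most $C_0+2$ before the test run starts, and at most $C_0r_d$ afterwards. So we may take
\[
\psi_n=\max\Big\{C_0r_d,\ 2(C_0+2)\,e^{-(t_n-t^*+d^2)^+/10}\Big\}.
\]
Since $\sigma_d\ge2^{-d}$, this equals $C_0r_d$ on the window when $d_0$ is large. With $\delta=1/(20C_0)$, the two signals differ there by at most $20C_0r_d=\sigma_d$. The true signal of every worker is therefore at most $-r_d$ for three units of time, and at least $r_d$ for another three.

By Step 4, each good window raises the level by at least $1/2$ until the section ends. The good windows thus provide an advance of $p_02^d/80$. For large $d_0$ this exceeds the length of the section, which is at most $p_02^d/100+O(d)$. The induction is complete.

On $\Omega_1$ the workers pass the top of every cliff, in steps of size $O(\eta)$. Hence $\partial_\theta g(\ol x_n)\le-1/2$ for infinitely many $n$.\qed

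\subsection{Proof of Corollary \ref{C1}}
The equivalence follows from Theorems \ref{T1} and \ref{T2}. If $\sum_j\tau_j^q<\infty$, H\"older's inequality applied to the tails gives $\sum_{j\le J}\tau_j=o(J^{1-1/q})$. Since $t_n\le\sum_{j\le R_n+1}\tau_j$, we obtain $R_n/t_n^{q/(q-1)}\to\infty$.

For $b>q/(q-1)$, end round $j$ as soon as its duration reaches $h_j=j^{-(1-1/b)}$. Then $0\le\tau_j-h_j\le\gamma_{n_j}$, so the schedule is regular and $\sum_j\tau_j^q<\infty$. Finally, $t_n\ge\sum_{j\le R_n}h_j\ge R_n^{1/b}$.\qed
\end{document}
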